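# Error Exponents and Sphere Packings for DNA Storage in the Short Molecule Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error probability of a DNA storage code of a given size in the short molecule regime, with noiseless sequencing and a fixed coverage depth. Let $n$ be the number of molecule types, $K$ the number of reads and $N$ the number of codewords. Tamir, Weinberger and Guillén i Fàbregas showed that $\log N\sim\frac n2\log\frac Kn$ is achievable with vanishing error probability. We prove that whenever $n\ll\log N\le\frac n2\log\frac Kn$, the optimal error exponent equals that of the $n$-dimensional unconstrained Gaussian channel at volume-to-noise ratio $\mu=\frac KnN^{-2/n}$, up to $o(\mu)$. Consequently, for a target error probability $e^{-\ell}$ with $n\ll\ell\ll K$, the largest code satisfies $\log N=\frac n2\log\frac K{2\ell}+\log\Delta_n+o(n)$, where $\Delta_n$ is the optimal sphere packing density in $\mathbb R^n$. For $N>4n$ and $\log N\ll n$, we show that the optimal error probability is $(\frac1n\log N)^{(1/2+o(1))K}$. We also give polynomial-time codes that are within $O(n)$ nats of the optimum for $n\le\ell\ll K$.

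## I. Introduction

DNA is a dense and durable medium, which makes it attractive for archives [1], [2]. An archive is judged both by how much it holds and by how rarely retrieval fails. This paper studies the trade-off between these two quantities when the molecules are short.

We use the shuffling-sampling channel [2]. A message is written as an unordered pool of at most $M$ molecules, each a string of length $L=\beta\log M$ over an alphabet $\mathcal A$. The reader draws $K=\xi M$ molecules with replacement and sequences them without error. There are $n=M^\gamma$ molecule types, where $\gamma=\beta\log|\mathcal A|$. In the *short molecule regime* $\gamma<1$ there are fewer types than molecules, and the message is carried by the proportions of the types.

Shomorony and Heckel [2, Conjecture 4] conjectured that the largest reliable codebook has log-cardinality asymptotic to
$$\frac{1-\gamma}{2}\,M^\gamma\log M. \tag{1}$$
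Gerzon, Shomorony and Weinberger [3] proved the converse, and proved achievability for $\gamma>1/2$. Tamir, Weinberger and Guillén i Fàbregas [4, Theorem 1] proved achievability for all $\gamma\in(0,1)$. Su, Wang and Guruswami [5] then attained (1) with a low-complexity scheme.

Much less is known about the error probability. The bound behind [4, Theorem 1] decays as $1/\log\log K$. Exponential bounds appear in [5], and in [6] for a model with real-valued proportions. These are achievability results, and we are not aware of a published converse for the error exponent in this regime.

Our first contribution is a matching pair of bounds for every code size $N$ with $n\ll\log N\le\frac n2\log\frac Kn$. We show that the optimal exponent is asymptotically that of Poltyrev's unconstrained Gaussian channel [7] in dimension $n$. This extends (1) to a prescribed error probability. For a target $\exp\{-M^\tau\}$ with $\gamma<\tau<1$, the largest log-cardinality is
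$$\frac{1-\tau}{2}\,M^\gamma\log M+\frac n2\log\frac\xi2+\log\Delta_n+o(n). \tag{2}$$
The exponential rate of the packing density $\Delta_n$ is a well-known open problem. Known bounds confine $\log\Delta_n$ to an interval of length $0.28n$, and (2) shows that narrowing this interval is the same problem for storage as for packing.

Our second contribution is the explicit asymptotic exponent for $N>4n$ and $\log N\ll n$. Together, the two results give the exponent up to constant factors for all sizes from $4n+1$ to $(K/2n)^{n/2}$. Our third contribution is a polynomial-time code that attains (2) up to $O(n)$.

Several of our tools are classical. Poissonization was applied to this channel in [3]. The square-root transform of Poisson counts is standard in statistics [8], and dithered versions are used to compare multinomial, Poisson and Gaussian experiments in total variation [9], [10]. Total variation is too coarse for exponentially small probabilities, so we prove a pointwise comparison instead. The link between Gaussian error exponents and minimum distance goes back to Shannon [11]. Noisy sequencing, which we do not treat, is studied in [5], [12], [13].

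Section II formulates the problem. Section III states the results on the optimal exponent and compares them with earlier work. Section IV presents the polynomial-time code. Sections V–VII contain the proofs, and Section VIII concludes.

## II. Notation and Problem Formulation

### A. Notation

Logarithms are natural unless marked otherwise, $\mathbb N=\{0,1,\dots\}$, and $h_2$ is the binary entropy in bits. For $x\in\mathbb N^n$ we write $|x|=\sum_ix_i$. The norm $\|\cdot\|$ is Euclidean. Square roots and floors of vectors are taken coordinatewise.

The unit ball of $\mathbb R^n$ has volume $V_n$, and $V_n^{2/n}=(1+o(1))2\pi e/n$. The Poisson and normal laws are $\mathrm{Poi}(\lambda)$ and $\mathcal N(u,\sigma^2)$, and $\phi_{\sigma^2}$ is the density of $\mathcal N(0,\sigma^2)$. For measures, $P\le cQ$ means that $P(B)\le cQ(B)$ for every measurable $B$. Such inequalities can be multiplied over independent coordinates and are preserved by Markov kernels.

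### B. Problem Formulation

Fix $\gamma=\beta\log|\mathcal A|\in(0,1)$ and $\xi>0$. As is customary, we treat $L$ and $K=\xi M$ as integers. Limits are taken as $M\to\infty$, possibly along a subsequence. Note that $n=o(K)$ and $\log M=o(n)$.

A codeword is a count vector $x\in\mathbb N^n$ with $1\le|x|\le M$. The decoder observes $K$ independent draws from $x/|x|$, and may be randomized. Let $\varepsilon^*(M,N)$ be the smallest average error probability of a code with $N$ equiprobable messages. It is nondecreasing in $N$, since the worst message can be removed. Let $N^*(M,\varepsilon)$ be the largest $N$ with $\varepsilon^*(M,N)\le\varepsilon$. We describe the code size by
$$R=\frac1n\log N,\qquad \mu=\frac Kn\,N^{-2/n}=\frac Kn\,e^{-2R}. \tag{3}$$

A *constellation* is a locally finite set $\Lambda\subset\mathbb R^n$. Its density is $\limsup_{t\to\infty}t^{-n}|\Lambda\cap[-t/2,t/2]^n|$. A point $u\in\Lambda$ is sent and $u+Z$ is received, where $Z\sim\mathcal N(0,I_n)$. The error probability of a decoder is the supremum over $u$ of its conditional error probability. Define $E_n(\mu)$ by
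$$e^{-nE_n(\mu)}=\inf\big\{\text{error probability}:\ \Lambda\text{ has density at least }(2\pi e\mu)^{-n/2}\big\}, \tag{4}$$
where the infimum is also over possibly randomized decoders. The function $E_n$ is nonnegative and nondecreasing. By scaling, (4) also holds for noise variance $\sigma^2$ and density $(2\pi e\sigma^2\mu)^{-n/2}$.

Finally, $\Delta_n$ is the supremum of the fraction of space covered by a packing of equal balls in $\mathbb R^n$. It satisfies
$$2^{-n}\le\Delta_n\le2^{-(0.599+o(1))n}. \tag{5}$$
The lower bound holds for any saturated packing. The upper bound is from [14]; see [15] for recent improvements.

## III. The Optimal Error Exponent

If $Y$ is Poisson with a large mean $\lambda$, then $2\sqrt Y$ is approximately $\mathcal N(2\sqrt\lambda,1)$. In these coordinates, the mean vectors with total at most $K$ fill the positive orthant of a ball of radius $2\sqrt K$. This region has volume
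$$V_nK^{n/2}=(2\pi eK/n)^{n/2}e^{o(n)}. \tag{6}$$
The volume per codeword is therefore about $(2\pi e\mu)^{n/2}$, which suggests comparing the storage problem with (4). Our main result, proved in Section V, justifies this comparison.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\xi>0$. Let $N=N_M$ be such that $R\to\infty$ and $\mu\ge1$. Then*
$$\frac1n\log\frac1{\varepsilon^*(M,N)}=E_n(\mu)+o(\mu). \tag{7}$$

The normal approximation alone does not give (7), for two reasons. First, the Poisson lower tail is too heavy: a count of mean $\lambda$ vanishes with probability $e^{-\lambda}$, whereas the approximation predicts about $e^{-2\lambda}$. Second, the approximation fails near the faces of the orthant, where a code could place all its codewords. We handle the first problem by a two-stage code that locates the codeword coarsely before using the approximation. We handle the second by showing that the region near the faces is too small to hold a good code.

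To evaluate (7), define $E_{\rm sp}(\mu)=\frac12(\mu-1-\log\mu)$ and
$$E_{\rm P}(\mu)=\begin{cases}E_{\rm sp}(\mu),&1\le\mu\le2,\\ \frac12\log(e\mu/4),&2\le\mu\le4,\\ \mu/8,&\mu\ge4.\end{cases}$$
Poltyrev [7] (see also [16]) proved that for each fixed $\mu>1$,
$$E_{\rm P}(\mu)-o(1)\le E_n(\mu)\le E_{\rm sp}(\mu)+o(1). \tag{8}$$
His lower bound is attained by lattices, for which average and maximal error coincide. His upper bound is a volume argument that applies to any decoder. We also need the following elementary properties.

**Proposition 1.**

(a) *As $n\to\infty$, $E_n(\mu)\le\frac\mu2\Delta_n^{2/n}+o(\mu)$ uniformly in $\mu\ge1$. In particular, $E_n(\mu)\le\mu$ for all large $n$ and all $\mu\ge1$.*

(b) *If $n\to\infty$ and $\mu\to\infty$, then $E_n(\mu)=\frac\mu2\Delta_n^{2/n}+o(\mu)$.*

(c) *For all large $n$, all $\mu\ge1$ and all $0<\delta\le\frac14$, both $E_n((1+\delta)\mu)$ and $E_n(\mu/(1+\delta))$ are within $2\sqrt\delta\,\mu$ of $E_n(\mu)$.*

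**Corollary 1.** *Fix $\gamma\in(0,1)$ and $\xi>0$.*

(a) *If $R\to\infty$ and $\mu\to\infty$, then*
$$\log\frac1{\varepsilon^*(M,N)}=\Big(\frac12+o(1)\Big)\Delta_n^{2/n}\,K\,N^{-2/n}. \tag{9}$$

(b) *If $n=o(\ell)$ and $\ell=o(K)$, then*
$$\log N^*(M,e^{-\ell})=\frac n2\log\frac K{2\ell}+\log\Delta_n+o(n). \tag{10}$$

(c) *If $\mu\to\mu_0\in(1,\infty)$, then every limit point of $\frac1n\log(1/\varepsilon^*)$ lies in $[E_{\rm P}(\mu_0),E_{\rm sp}(\mu_0)]$. This interval is a single point for $\mu_0\le2$.*

By (5), the coefficient $\frac12\Delta_n^{2/n}$ in (9) lies between $0.125$ and $0.218$ for large $n$. Taking $\ell=M^\tau$ in (10) gives (2).

For smaller codes the Gaussian description no longer applies. If $N\le n$, codewords with disjoint supports give zero error. Section VI proves the following result for somewhat larger codes.

**Theorem 2.** *There are absolute constants $R_0,C>0$ such that, for all large $M$ and all $N>4n$ with $R\le R_0$,*
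$$\frac12\log\frac1R-C\le\frac1K\log\frac1{\varepsilon^*(M,N)}\le\frac12\log\frac1R+\frac12\log\log\frac1R+C.$$
*In particular, $\varepsilon^*(M,N)=R^{(1/2+o(1))K}$ if $N>4n$ and $R\to0$.*

**Corollary 2.** *Fix $\gamma\in(0,1)$ and $\xi>0$. There are constants $c_1,c_2>0$ such that, for all large $M$ and all $4n<N\le(K/2n)^{n/2}$,*
$$c_1K\log\frac1{1-N^{-2/n}}\le\log\frac1{\varepsilon^*(M,N)}\le c_2K\log\frac1{1-N^{-2/n}}.$$

### A. Comparison with [4] and [6]

Corollary 1 contains [4, Theorem 1]. For any fixed $\delta>0$, part (c) gives codes with $\log N=\frac n2\log\frac Kn-\delta n+o(1)$, which is asymptotic to (1), and with error probability $e^{-\Omega(n)}$. Part (b) shows how far the error can be reduced: the size (1) is achievable with error $e^{-\ell}$ if and only if $\ell\le M^{\gamma+o(1)}$.

It is observed in [4] that the coverage depth does not affect (1) but improves the error bounds. Formula (9) quantifies this. At a fixed code size in its range, the optimal exponent is asymptotically proportional to $\xi$.

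The partition code of [4] with parameter $\rho$ has $\mu=M^{1-(1+2\rho)\gamma+o(1)}$, and its error bound has the form $\exp\{-\Theta(\mu)\}$. By (9), the optimal exponent at that size is larger by a factor of order $n$.

Tamir and Weinberger [6] derive random coding and expurgated bounds when codewords are arbitrary probability vectors. Our converse proofs never use integrality. Theorems 1 and 2 therefore hold in that model too, under the present scaling of $n$ and $K$.

## IV. Multilevel Coding

The codes behind Theorem 1 are not explicit. We now describe a polynomial-time code, obtained by applying multilevel coding [17], [18] to the square roots of the counts.

Let $J\ge3$ be an integer with $4^J\le M/n$, and put
$$m=2\lceil\log_2n\rceil,\qquad n_0=m\Big\lfloor\frac{n-1}m\Big\rfloor,\qquad q=\Big\lfloor\frac M{n4^J}\Big\rfloor,\qquad\alpha_j=\frac{2^{-j}}{20}.$$
For $0\le j<J$, let $\mathcal C_j$ be the binary code of length $n_0$ constructed in Section VII. It corrects any $\alpha_j^2n_0$ errors.

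A message selects one word $c_j$ from each $\mathcal C_j$. For $i\le n_0$, the encoder sets
$$B_i=\sum_{j<J}2^jc_{j,i},\qquad x_i=qB_i^2.$$
These counts sum to at most $M$. As in [5], one spare type, here type $n$, receives the remaining molecules, so that $|x|=M$.

Let $Y_i$ be the number of reads of type $i$, and let $\hat B_i=\sqrt{Y_i/(\xi q)}$. The decoder finds $c_0,c_1,\dots$ in order. At stage $j$ it rounds $2^{-j}(\hat B_i-\sum_{k<j}2^kc_{k,i})$ to the nearest integer and passes the parities to the decoder of $\mathcal C_j$.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\xi>0$. For all large $M$ and every $J$ as above, the multilevel code can be constructed, encoded and decoded in time polynomial in $M$. Its size $N$ and error probability $\varepsilon$ satisfy*
$$\log_2N\ge n(J-2),\qquad\varepsilon\le4^n\exp\{-K4^{-J}/12800\}.$$
*If $n\le\ell=o(K)$, a suitable $J$ gives $\varepsilon\le e^{-\ell}$ and $\log N\ge\log N^*(M,e^{-\ell})-O(n)$.*

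The closest earlier scheme is the Reed–Solomon construction of [5]. With gap parameter $\delta$, it has error probability $\exp\{-\Omega(n^{1+2\delta})\}$, and its error correction costs a fixed fraction of the log-cardinality. Here the redundancy of the levels is summable, so the total cost is $O(n)$.

## V. Proof of Theorem 1

### A. Proof of Proposition 1

Define $r$ by $V_nr^n=\Delta_n(2\pi e\mu)^{n/2}$. Then $r^2=(1+o(1))n\mu\Delta_n^{2/n}$, where the $o(1)$ depends only on $n$.

(a) A constellation admitted in (4) has minimum distance at most $2r$, since otherwise it would give a packing denser than $\Delta_n$. Testing between two nearby points shows that its error probability is at least $\mathbb P[Z_1\ge r]\ge\phi_1(r+1)$. Thus $nE_n(\mu)\le\frac12(r+1)^2+1$. The claim follows because $\Delta_n\le1$.

(b) Scale a packing that covers a fraction at least $\Delta_n/2$ so that its centers have density $(2\pi e\mu)^{-n/2}$. Its radius $r'$ is at least $2^{-1/n}r$, and $r'^2/n\to\infty$ by (5). Nearest-point decoding errs with probability at most
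$$\mathbb P[\|Z\|\ge r']\le\exp\{-nE_{\rm sp}(r'^2/n)\}$$
by the Chernoff bound. Since $E_{\rm sp}(t)\sim t/2$ as $t\to\infty$, this matches (a).

(c) Let $P=\mathcal N(u,(1+\delta)I_n)$, $Q=\mathcal N(u,I_n)$ and $p=\delta^{-1/2}$. A Gaussian integral gives
$$\mathbb E_Q[(dP/dQ)^p]\le(1-p\delta)^{-n/2}\le e^{n\sqrt\delta}.$$
By Hölder's inequality, an error probability $\varepsilon$ under $Q$ becomes at most $e^{n\delta}\varepsilon^{1-\sqrt\delta}$ under $P$. By scaling, for every $\nu>0$,
$$E_n(\nu)\ge(1-\sqrt\delta)E_n((1+\delta)\nu)-\delta.$$
Apply this with $\nu=\mu$ and with $\nu=\mu/(1+\delta)$, and use (a) and monotonicity. ∎

### B. Poisson and Gaussian observations

**Lemma 1.** *Let $Y\sim\mathrm{Poi}(\lambda)$ and $v=2\sqrt\lambda$. Then*
$$\mathbb P[|2\sqrt Y-v|\ge t]\le2e^{-t^2/4},\qquad\mathbb E\,e^{(2\sqrt Y-v)^2/8}\le3.$$
*If $\lambda\ge1$, then also $\mathbb P[Y=\lfloor\lambda\rfloor]\ge1/(7\sqrt\lambda)$.*

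*Proof.* The Chernoff exponent of either tail at $y$ is $y\log(y/\lambda)-y+\lambda$. It is at least $(\sqrt y-\sqrt\lambda)^2$, because $\log\sqrt{y/\lambda}\ge1-\sqrt{\lambda/y}$. This gives the tail bound, and integrating it gives the moment bound. By Chebyshev's inequality, a set of at most $5\sqrt\lambda$ integers has probability at least $3/4$. Since $\lfloor\lambda\rfloor$ is a mode, the last claim follows. ∎

For the rest of this section fix $\eta\in(0,\frac1{50})$. The constants $b,T_0,\theta,A,\zeta$ below depend only on $\eta$ and $\xi$.

The next lemma shows that a Poisson observation and a Gaussian observation can simulate each other, once the mean is known to lie in a short interval far from zero.

**Lemma 2.** *There are an integer $b\ge\max\{1,4\xi\}$ and a number $T_0\ge3$ with the following property. For all $T\ge T_0$ and $c\ge bT$, there are Markov kernels $F$ from $\mathbb N$ to $\mathbb R$ and $G$ from $\mathbb R$ to $\mathbb N$ such that*
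$$F\,\mathrm{Poi}(\lambda)\le e^\eta\,\mathcal N(u,e^\eta),\qquad G\,\mathcal N(u,e^{-\eta})\le e^\eta\,\mathrm{Poi}(\lambda) \tag{11}$$
*simultaneously for all $u\in[c,c+T]$ and all $\lambda$ with $|\lambda-u^2/4|\le\xi$.*

*Proof.* Let $Y\sim\mathrm{Poi}(\lambda)$, let $U$ be independent and uniform on $[0,1)$, and put $S=2\sqrt{Y+U}$. The density of $S$ at $z>0$ is
$$f(z)=\tfrac z2\,\mathbb P[Y=y],\qquad y=\lfloor z^2/4\rfloor.$$

Consider $z$ in the window $W=[c-4T,c+5T]$, and put $w=2\sqrt y$ and $v=2\sqrt\lambda$. In the next estimates, the implied constants depend only on $\xi$. We have $|w-z|\le4/z$ and $|v-u|\le4\xi/u\le1$. Hence
$$w-v=z-u+O(1/b),\qquad w/v=1+O(1/b),\qquad z/w=1+O(1/b).$$
Stirling's formula gives
$$f(z)=\frac z{w\sqrt{2\pi}}\exp\{-\lambda\psi(w/v)+O(1/y)\},\qquad\psi(t)=2t^2\log t-t^2+1.$$
Since $\psi(t)=2(t-1)^2(1+O(|t-1|))$, we have $\lambda\psi(w/v)=\frac12(w-v)^2(1+O(1/b))$. Therefore
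$$|\log f(z)-\log\phi_1(z-u)|\le O(1/b)\,\big(1+(z-u)^2\big),\qquad z\in W. \tag{12}$$
For $b$ large enough, (12) implies that on $W$
$$f(z)\le e^{3\eta/4}\phi_{e^\eta}(z-u),\qquad\phi_{e^{-\eta}}(z-u)\le e^{3\eta/4}f(z). \tag{13}$$

Let $\Pi$ be the kernel that fixes each point of $W$ and replaces any other point by a uniform point of $[c,c+1]$. If $S\notin W$, then $|2\sqrt Y-v|\ge4T-3\ge3T$. By Lemma 1, this has probability at most $2e^{-9T^2/4}$. The same bound holds for the mass of $\mathcal N(u,e^{-\eta})$ outside $W$.

On $[c,c+1]$, both $f(z)$ and $\phi_{e^\eta}(z-u)$ are at least $e^{-T^2}/10$, by (12). So the density that $\Pi$ adds there is at most $20e^{-5T^2/4}$ times either of them. For $T_0$ large, this factor is below $e^\eta-e^{3\eta/4}$. With (13), it follows that $\Pi(S)$ has density at most $e^\eta\phi_{e^\eta}(z-u)$, and $\Pi\,\mathcal N(u,e^{-\eta})$ has density at most $e^\eta f(z)$.

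Let $F$ map $Y$ to $\Pi(S)$, and let $G$ map $z$ to $\lfloor\Pi(z)^2/4\rfloor$. Neither kernel depends on $u$ or $\lambda$. Since $\lfloor S^2/4\rfloor=Y$, both inequalities in (11) follow. ∎

### C. Separated cubes

Choose $t>0$ with $\sum_{k\in\mathbb Z}e^{-tk^2}\le e^{\eta/2}$, and put $\theta=\eta/(2t)$. The number of $k\in\mathbb Z^n$ with $\|k\|^2\le\theta n$ is at most
$$e^{t\theta n}\Big(\sum_{k\in\mathbb Z}e^{-tk^2}\Big)^n\le e^{\eta n}.$$
For $\mathcal I\subseteq\mathbb Z^n$, let $\mathcal D(\mathcal I)$ be a maximal subset of $\mathcal I$ with pairwise distances at least $\sqrt{\theta n}$. By maximality, $|\mathcal D(\mathcal I)|\ge e^{-\eta n}|\mathcal I|$ for finite $\mathcal I$, and $\mathcal D(\mathbb Z^n)$ has density at least $e^{-\eta n}$. Set
$$A=\max\Big\{T_0,\frac{12}{\eta\sqrt\theta}\Big\},\qquad T=A\sqrt\mu,\qquad T'=e^\eta T,\qquad Q_a=T'a+[0,T]^n.$$
Since $R\to\infty$, (3) gives $T\sqrt n=o(\sqrt K)$. Changing the radius $2\sqrt K$ by $O(T\sqrt n)$ therefore does not affect (6).

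**Lemma 3.** *Let $a\in\mathcal D(\mathcal I)$ and $u\in Q_a$. Let $\hat v_1,\dots,\hat v_n$ be independent, with $\mathbb E\,e^{(\hat v_i-v_i)^2/8}\le3$ for some numbers $v_i$ satisfying $|v_i-u_i|\le1$. Then, except with probability $e^{-2n\mu}$, the cube $Q_a$ is the unique nearest cube to $\hat v$ among those indexed by $\mathcal D(\mathcal I)$.*

*Proof.* The distance between $Q_a$ and another such cube $Q_{a'}$ is at least
$$(T'-T)\|a-a'\|\ge\eta T\sqrt{\theta n}\ge12\sqrt{n\mu}.$$
A failure thus requires $\|\hat v-u\|\ge6\sqrt{n\mu}$, and hence $\|\hat v-v\|\ge5\sqrt{n\mu}$. By Markov's inequality, this has probability at most $3^ne^{-25n\mu/8}\le e^{-2n\mu}$. ∎

The moment condition holds for $\hat v_i=2\sqrt{Y_i}$ with $Y_i$ Poisson, by Lemma 1. It also holds for Gaussian noise of variance at most one.

### D. Direct part

*Code construction.* Put $\mu_-=e^{-6\eta}\mu$. For noise variance $e^\eta$, there is a constellation with error probability at most $2e^{-nE_n(\mu_-)}$ and density at least
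$$d=(2\pi e\,e^\eta\mu_-)^{-n/2}=(2\pi e\mu)^{-n/2}e^{5\eta n/2}.$$
Cover a very large cube by cubes of side $T$. One of them contains at least $dT^n/2$ points. Translating these points gives a Gaussian code $\mathcal B\subset[0,T]^n$ with the same error bound.

Let
$$\mathcal I=\{a\in\mathbb Z^n:\ a_i\ge b\text{ for all }i,\ \ \|T'(a+\mathbf 1)\|\le2\sqrt K\}.$$
If $z\in[0,\infty)^n$ and $\|z\|\le2\sqrt K-(b+1)T'\sqrt n$, then $\lfloor z/T'\rfloor+b\mathbf 1\in\mathcal I$. By (6),
$$|\mathcal I|\ge T'^{-n}(2\pi eK/n)^{n/2}e^{-o(n)}.$$

To each pair $(a,w)\in\mathcal D(\mathcal I)\times\mathcal B$ assign the point $u=T'a+w$ and the codeword
$$x_i=\lfloor u_i^2/(4\xi)\rfloor.$$
Then $n\le|x|\le\|u\|^2/(4\xi)\le M$. Since $N=(K/n\mu)^{n/2}$, the number of pairs is at least
$$e^{-\eta n}\,(T/T')^n\,N\,e^{5\eta n/2-o(n)}=Ne^{\eta n/2-o(n)}\ge MN$$
for large $M$. We may therefore keep $N$ pairs whose codewords have a common total $|x|=M'$.

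*Decoding Poisson counts.* Suppose first that the counts $Y_i\sim\mathrm{Poi}(\xi x_i)$ are independent. Note that $|\xi x_i-u_i^2/4|\le\xi$, and so $|2\sqrt{\xi x_i}-u_i|\le1$. The decoder works in two stages.

1. It finds $a$ as the index of the cube nearest to $2\sqrt Y$.
2. It applies to each $Y_i$ the kernel $F$ with $c=T'a_i\ge bT$, subtracts $T'a$, and runs the decoder of $\mathcal B$.

The first stage fails with probability at most $e^{-2n\mu}$, by Lemma 3. Suppose the second stage is run with the true $a$. By (11), the law of the input to the decoder of $\mathcal B$ is then at most $e^{\eta n}\mathcal N(w,e^\eta I_n)$. By the union bound, each message has error probability at most
$$e^{-2n\mu}+2e^{\eta n}e^{-nE_n(\mu_-)}. \tag{14}$$

*Decoding the actual reads.* The decoder uses only the first $K'=\lfloor\xi M'\rfloor\le K$ reads. Their histogram has the law of the Poisson vector conditioned on $|Y|=K'$. By Lemma 1, this conditioning multiplies (14) by at most $7\sqrt K=e^{o(n)}$. Since $E_n(\mu_-)\le E_n(\mu)\le\mu$, we obtain
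$$\frac1n\log\frac1{\varepsilon^*(M,N)}\ge E_n(e^{-6\eta}\mu)-\eta-o(1). \tag{15}$$

### E. Converse part

Take an optimal code and write $\varepsilon^*=\varepsilon^*(M,N)$. Keep the messages whose conditional error probability is at most $2\varepsilon^*$. There are at least $N/2$ of them. We turn this code into a constellation.

*Step 1: Poissonization.* For a codeword $x$, put $\lambda=e^\eta Kx/|x|$ and $u=2\sqrt\lambda$, so that $\|u\|^2=4e^\eta K$. Suppose we observe independent counts $Y_i\sim\mathrm{Poi}(\lambda_i)$. If $|Y|\ge K$, a uniformly random selection of $K$ of these reads reproduces the original channel. By Lemma 1,
$$\mathbb P[|Y|<K]\le2\exp\{-(e^{\eta/2}-1)^2K\}\le e^{-2n\mu}$$
for large $M$, because $K=n\mu e^{2R}$. In the Poisson model, every retained message therefore has error probability at most
$$\varepsilon_1=2\varepsilon^*+e^{-2n\mu}.$$
With $\mu_+=e^{7\eta}\mu$, we claim that
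$$\varepsilon_1\ge\tfrac14\exp\{-n[E_n(\mu_+)+2\eta\mu]\}. \tag{16}$$

*Step 2: Close pairs.* The Poisson laws attached to $u$ and $u'$ have Bhattacharyya coefficient $\exp\{-\|u-u'\|^2/8\}$. The two error probabilities of any test between them sum to at least half the square of this coefficient. So if two retained messages satisfy $\|u-u'\|^2\le\eta\mu n$, then $\varepsilon_1\ge\frac14e^{-\eta\mu n/4}$ and (16) holds.

We may thus assume that there is no such pair. The vectors $k=\lfloor u/\sqrt{\eta\mu}\rfloor\in\mathbb N^n$ of the retained messages are then distinct.

*Step 3: Few codewords lie near the faces.* Call coordinate $i$ of $u$ *low* if $u_i<bT$. Put $\zeta=\eta/(bA)^2$ and $s=e^{2R}$. Every vector $k$ satisfies $\|k\|^2/s\le4e^\eta n/\eta$, and a low coordinate satisfies $k_i\le k_0:=bA/\sqrt\eta$.

We count the vectors $k$ arising from points with at least $\zeta n$ low coordinates. Choose the set of low coordinates and their values, and give each other coordinate the weight $e^{-k_i^2/s}$. The count is at most
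$$2^n(k_0+1)^n\,e^{4e^\eta n/\eta}\Big(\sum_{j\ge0}e^{-j^2/s}\Big)^{(1-\zeta)n}\le e^{O(n)}(1+\sqrt s)^{(1-\zeta)n}\le Ne^{-\zeta Rn+O(n)}.$$
As $R\to\infty$, this is eventually less than $N/4$. Hence at least $N/4$ retained points have fewer than $\zeta n$ low coordinates.

*Step 4: A dense cube.* Partition the orthant into cells $Ta+[0,T)^n$ with $a\in\mathbb N^n$. Every occupied cell lies in the ball of radius $2\sqrt{e^\eta K}+T\sqrt n$. By (6), at most $T^{-n}(2\pi e\,e^\eta K/n)^{n/2}e^{o(n)}$ cells are occupied. So one cell, with index $a$, contains a set $\mathcal B$ of the points from Step 3 with
$$|\mathcal B|\ge T^n(2\pi e\,e^\eta\mu)^{-n/2}e^{-o(n)}. \tag{17}$$
All points of $\mathcal B$ have the same low coordinates, namely those with $a_i<b$.

*Step 5: A Gaussian decoder.* Send $u\in\mathcal B$ through Gaussian noise of variance $e^{-\eta}$. On each coordinate that is not low, apply the kernel $G$ with $c=Ta_i$. On each low coordinate, output the count zero.

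The point mass at zero is at most $e^{\lambda_i}\mathrm{Poi}(\lambda_i)$. The sum of $\lambda_i$ over the low coordinates is at most $\zeta n(bT)^2/4=\eta\mu n/4$. By (11), the law of the simulated counts is therefore at most
$$e^{\eta n+\eta\mu n/4}\prod_i\mathrm{Poi}(\lambda_i)\le e^{2\eta\mu n}\prod_i\mathrm{Poi}(\lambda_i).$$
Applying the Poisson decoder to these counts gives error probability at most $e^{2\eta\mu n}\varepsilon_1$ for every $u\in\mathcal B$.

*Step 6: A constellation.* Place a translate of $\mathcal B$ in each cube $Q_{a'}$ with $a'\in\mathcal D(\mathbb Z^n)$. By (17), for large $M$ the resulting constellation has density at least
$$e^{-\eta n}T'^{-n}|\mathcal B|\ge(2\pi e\mu)^{-n/2}e^{-5\eta n/2-o(n)}\ge(2\pi e\,e^{-\eta}\mu_+)^{-n/2}.$$
Decode it by finding the nearest cube and then applying Step 5. By Lemma 3, and by (4) with noise variance $e^{-\eta}$,
$$e^{-nE_n(\mu_+)}\le e^{-2n\mu}+e^{2\eta\mu n}\varepsilon_1.$$
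Proposition 1(a) gives $E_n(\mu_+)+2\eta\mu\le1.2\mu$. The term $e^{-2n\mu}$ is thus negligible, which proves (16). For the same reason it is negligible in the definition of $\varepsilon_1$, and so
$$\frac1n\log\frac1{\varepsilon^*(M,N)}\le E_n(e^{7\eta}\mu)+2\eta\mu+o(1). \tag{18}$$

Since $e^{7\eta}\le1+8\eta\le\frac54$, Proposition 1(c) shows that the right-hand sides of (15) and (18) are within $(2\sqrt{8\eta}+2\eta+o(1))\mu$ of $E_n(\mu)$. Letting $\eta\to0$ proves Theorem 1. ∎

### F. Proof of Corollary 1

Part (a) follows from (7), Proposition 1(b) and the bound $\Delta_n^{2/n}\ge\frac14$.

For (b), fix $\delta>0$ and let $N_\pm=\lceil(K/2\ell)^{n/2}\Delta_ne^{\pm\delta n}\rceil$. Both sizes have $R\to\infty$ and $\mu\to\infty$. By (9),
$$\log\frac1{\varepsilon^*(M,N_\pm)}=(e^{\mp2\delta}+o(1))\,\ell.$$
Hence $N_-\le N^*(M,e^{-\ell})<N_+$ for large $M$. Now let $\delta\to0$.

In (c), $R\to\infty$ because $\mu$ is bounded and $K/n\to\infty$. The claim follows from (7), (8) and Proposition 1(c). ∎

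## VI. Proof of Theorem 2

We take $R_0$ to be a sufficiently small absolute constant.

### A. Direct part

Let $t=\lceil\log N\rceil\le2Rn$ and $w=\lfloor\sqrt{nt}/e^2\rfloor$. Then $w/t\ge1/(2e^2\sqrt{2R})\ge2$.

Greedily choose $w$-element sets of types whose pairwise intersections have fewer than $t$ elements. Each chosen set excludes at most $\binom wt\binom{n-t}{w-t}$ sets. The number of sets obtained is therefore at least
$$\frac{\binom nw}{\binom wt\binom{n-t}{w-t}}=\frac{\binom nt}{\binom wt^2}\ge\Big(\frac{nt}{e^2w^2}\Big)^t\ge e^{2t}\ge N.$$
Keep $N$ of them. A codeword contains one molecule of each type in its set, and the decoder outputs a set that contains all the reads.

An error requires all $K$ reads to lie in the intersection of the true set with another set. Hence $\varepsilon^*\le N(t/w)^K$. Since $\log N\le K$, the lower bound in Theorem 2 follows.

### B. Converse part

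Keep at least $N/2$ messages with conditional error probability at most $2\varepsilon^*$, and represent their codewords by probability vectors. For two such vectors let $\omega(p,p')=\sum_i\min\{p_i,p_i'\}$. Their two error probabilities sum to at least $\omega(p,p')^K$, so
$$\varepsilon^*\ge\tfrac14\,\omega(p,p')^K. \tag{19}$$
We find a pair with large $\omega$.

Let $t$ be the largest integer with $\binom{n+t-1}t<N/4$. Then $t\ge1$ because $N>4n$. Also $t\le n/16$, because $R\le R_0$ and the increasing sequence $\binom{n+t-1}t$ is at least $(n/t)^t$.

By maximality, $\binom{n+t}{t+1}\ge N/4$. So $y=(t+1)/n$ satisfies $y\log(2e/y)\ge R/2$. For small $R_0$ this forces $y\ge R/(8\log(1/R))$, and thus
$$\frac tn\ge\frac R{16\log(1/R)}. \tag{20}$$

Put $h=1/\sqrt{nt}$. Call an entry $p_i$ *light* if $p_i\le h$ and *heavy* otherwise. At least one of the following two cases occurs.

*Case 1: at least $N/4$ retained vectors have heavy mass at least $1/2$.* Each such vector satisfies
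$$\sum_i\lfloor p_i/h\rfloor\ge\frac1{4h}\ge t.$$
So there is $k\in\mathbb N^n$ with $|k|=t$ and $hk\le p$ coordinatewise. There are fewer than $N/4$ choices of $k$, so two vectors share one. For this pair, $\omega\ge ht=\sqrt{t/n}$.

*Case 2: some $N_1\ge N/4$ retained vectors have light mass at least $1/2$.* Let $\bar p$ be $p$ with its heavy entries set to zero. By the Cauchy–Schwarz inequality, the sum of these $N_1$ vectors $\bar p$ has squared norm at least $N_1^2/(4n)$. Each has $\|\bar p\|^2\le h$. As $N_1>n$ and $h\le1/8$ for large $M$, two different messages satisfy
$$\langle\bar p,\bar p'\rangle\ge\frac1{4n}-\frac h{N_1}\ge\frac1{8n}.$$
Since $\min\{y,y'\}\ge yy'/h$ for $y,y'\in[0,h]$, this pair has $\omega\ge1/(8nh)=\frac18\sqrt{t/n}$.

In both cases, (19) and (20) give the upper bound in Theorem 2. ∎

### C. Proof of Corollary 2

The assumption on $N$ says that $\mu\ge2$. By (8), monotonicity and Proposition 1, the ratio $E_n(\mu)/\mu$ lies between two positive constants for all large $n$ and all $\mu\ge2$.

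Theorem 1 holds along every sequence with $R\to\infty$ and $\mu\ge2$. Hence there is $R_1$ such that $\log(1/\varepsilon^*)=\Theta(n\mu)=\Theta(Ke^{-2R})$, uniformly for large $M$, $R\ge R_1$ and $\mu\ge2$.

After decreasing $R_0$ if necessary, Theorem 2 gives $\log(1/\varepsilon^*)=\Theta(K\log(1/R))$ for $R\le R_0$. For $R_0\le R\le R_1$, monotonicity in $N$ gives $\Theta(K)$. In each of the three ranges, this is the order of $-K\log(1-e^{-2R})$. ∎

## VII. Proof of Theorem 3

### A. The binary codes

We use Forney's concatenation [19]. The inner code of $\mathcal C_j$ is a maximal binary linear code of length $m$ with minimum distance greater than $2\alpha_jm$. It can be found greedily, and decoded by exhaustive search, in time $2^{O(m)}$, which is polynomial in $n$. By the Gilbert–Varshamov argument, its dimension satisfies
$$k_j\ge m(1-h_2(2\alpha_j))\ge\log_2n.$$
The outer code is a Reed–Solomon code over $\mathbb F_{2^{k_j}}$ of length $n_0/m$ with $2\lfloor\alpha_jn_0/m\rfloor$ parity symbols.

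If there are at most $\alpha_j^2n_0$ bit errors, then at most $\alpha_jn_0/m$ blocks contain more than $\alpha_jm$ errors. Inner decoding followed by outer decoding therefore succeeds, in polynomial time.

The rate of $\mathcal C_j$ is at least $1-h_2(2\alpha_j)-2\alpha_j$. Using $h_2(y)\le y\log_2(e/y)$, we get
$$\sum_{j\ge0}\big(h_2(2\alpha_j)+2\alpha_j\big)\le\sum_{j\ge0}\frac{2^{-j}}{10}\big(\log_2(10e)+j+1\big)<1.4.$$
Thus $\log_2N\ge n_0(J-1.4)\ge n(J-2)$ for large $M$, because $(n-n_0)J=O(\log^2M)$.

### B. The error probability

Suppose that the levels below $j$ have been decoded correctly. The parity at position $i$ is then correct unless $|\hat B_i-B_i|\ge2^{j-1}$. If
$$\sum_{i\le n_0}(\hat B_i-B_i)^2\le\frac{n_0}{1600}, \tag{21}$$
there are at most $4^{-j}n_0/400=\alpha_j^2n_0$ such positions. By induction on $j$, (21) implies correct decoding.

For independent counts $Y_i\sim\mathrm{Poi}(\xi x_i)$ we have
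$$2\sqrt{Y_i}-2\sqrt{\xi x_i}=2\sqrt{\xi q}\,(\hat B_i-B_i).$$
By Lemma 1 and Markov's inequality, (21) fails with probability at most $3^n\exp\{-\xi qn_0/3200\}$. Moreover, $\xi qn_0\ge K4^{-J}/4$. Conditioning on $|Y|=K$ gives the actual channel and costs a factor of at most $7\sqrt K\le(4/3)^n$. This proves the error bound.

Finally, let $n\le\ell=o(K)$, and take the largest $J$ with
$$4^J\le\min\Big\{\frac Mn,\frac K{40000\,\ell}\Big\}.$$
Then $\varepsilon\le4^ne^{-3\ell}\le e^{-\ell}$ and $\log N\ge\frac n2\log(K/\ell)-O(n)$.

For the matching upper bound, the size $N_0=\lfloor(K/\ell)^{n/2}\rfloor$ has $R\to\infty$ and $1\le\mu=(1+o(1))\ell/n$. Theorem 1 and Proposition 1(a) give $\log(1/\varepsilon^*(M,N_0))\le(\frac12+o(1))\ell$. Hence $N^*(M,e^{-\ell})<N_0$ for large $M$, which completes the proof. ∎

## VIII. Summary and Future Work

For noiseless sequencing and a fixed coverage depth, we have shown that the optimal error exponent of short-molecule storage equals the unconstrained Gaussian exponent up to $o(\mu)$, for $n\ll\log N\le\frac n2\log\frac Kn$. This gives the largest log-cardinality up to $o(n)$, in terms of the sphere packing density, for error probabilities $e^{-\ell}$ with $n\ll\ell\ll K$. We have also found the asymptotic exponent for $N>4n$ with $\log N\ll n$, and given polynomial-time codes with an $O(n)$ loss for $n\le\ell\ll K$.

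For $\mu>2$, Theorem 1 is an exact reduction to the Gaussian problem, and we do not evaluate $E_n(\mu)$ or $\Delta_n$ beyond the known bounds. When $\log N$ is proportional to $n$, we determine the exponent only up to constant factors. Its exact value there appears to be a packing problem in which the faces of the orthant matter. It would also be interesting to extend the comparison with the Gaussian channel to noisy sequencing.
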